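# When Does Local Convexity Certify a Global Minimum in Rotations Averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson, Bindel and Snavely gave two spectral tests for local convexity of the geodesic $L_2$ rotations averaging cost. We ask how far their conclusion can be strengthened to *global* optimality. Consider a stationary solution whose largest residual $\Theta$ is below $\pi$. One test divides the algebraic connectivity by the number of cameras $n$. We show that on every connected graph, $n$ can be replaced by the constant $\pi$, and that a solution which then passes is the unique global minimum up to gauge. With $8/3$ in place of $\pi$ this is false. The other test compares a normalized Laplacian eigenvalue with $1$. We show that the threshold $2\tan(\Theta/2)$ gives global optimality. The unmodified test is therefore a global certificate for $\Theta\le 53.13^\circ$, and we construct a counterexample just above $67.5^\circ$. Our certificates come from a semidefinite relaxation of the geodesic cost. For that relaxation, both $\pi$ and $2\tan(\Theta/2)$ are exactly optimal.

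## 1 Introduction

A rotations averaging solver receives noisy relative orientations between pairs of cameras and returns one orientation per camera. When the error is measured by geodesic distance, solvers descend from a guess until the gradient vanishes. The cost is not convex, so the user is left to wonder whether a better solution lies elsewhere.

Wilson, Bindel and Snavely [1] studied this difficulty through local convexity. Their two tests can be written as $\Lambda_k>1$ and $\kappa>n$. Here $\Lambda_k$ is the smallest eigenvalue of a normalized Laplacian with camera $k$ held fixed, and $\kappa$ is a ratio of connectivity to residual size. Wilson and Bindel [2] later removed the factor $n$. These results describe the cost near a solution. They leave open whether a distant solution has lower cost.

We show that the same two scores also control the global problem, and we construct examples that limit how far this goes. The table summarizes the results for stationary solutions with largest residual $\Theta<\pi$.

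| Test | Implies global optimality | Does not imply it | Bound optimal for the relaxation? |
|---|---|---|---|
| $\kappa>c$ | $c=\pi$ | $c=8/3$ | yes |
| $\Lambda_k>1$ | $\Theta\le 2\arctan\frac12\approx53.13^\circ$ | $\Theta$ just above $67.5^\circ$ | yes |
| $\kappa>1$ | $\Theta\le14.7^\circ$ | $\Theta$ just above $15^\circ$ | to within $0.3^\circ$ |

The first row has no dependence on problem size, and it admits individual residuals arbitrarily close to $180^\circ$. Away from stationary solutions, it becomes a bound on the optimality gap in terms of the gradient. We also identify the strongest fixed-camera Laplacian test that the relaxation supports when parallel edges are allowed. On cycles, that test is necessary and sufficient for a stationary solution to be globally optimal.

## 2 Related Work

Intrinsic solvers, such as those of Govindu [3] and Chatterjee and Govindu [4], take steps in tangent spaces and find local minima. Hartley et al. [5] survey the area and discuss the global theory for averaging a single rotation. Tron et al. [6] obtain almost-global convergence for consensus by reshaping the cost. For planar rotations, Carlone and Censi [7] reduce the geodesic problem to an integer program.

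Global certificates have mostly been developed for extrinsic costs. Fredriksson and Olsson [8] apply Lagrangian duality to quaternions, and Rosen et al. [9] apply it to the chordal distance. Eriksson et al. [10] prove chordal strong duality when the largest residual is small compared with the connectivity. Their bound is about $42.9^\circ$ on complete graphs and $\pi/n$ on cycles. Low-rank forms of the chordal relaxation are analyzed in [11,12], and [13] is a recent survey. A chordal optimum is generally not a geodesic optimum, so these theorems do not certify the output of an intrinsic solver.

The closest works to ours are [1] and [2]. The latter notes that the intrinsic metric lacked guarantees comparable to the extrinsic ones. It also remarks on the similar form of its convexity bounds and the duality bounds of [10]. Our Theorem 1 links the two: the tangent to the geodesic cost is a weighted chordal cost, whose dual certificate resembles the geodesic Hessian.

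We borrow several ideas. The quadratic form in Theorem 1 is the certificate of [9,10] with particular edge weights. Replacing vectors by their lengths in Theorem 2 is a discrete diamagnetic inequality [14]. Theorem 3 is a gradient domination inequality in the sense of Polyak [15]. Our counterexamples use the twisted states known from oscillator networks [16].

## 3 Rotations Averaging Problems

**Problems and Solutions.** A problem consists of a connected graph $G=(V,E)$ on $n\ge2$ vertices and measurements $\widetilde R_{ij}=\widetilde R_{ji}^\top\in\mathrm{SO}(3)$ on its edges. Our positive results allow parallel edges. Our examples use simple graphs, except in Theorem 4(c). A solution $\mathcal R=(R_1,\dots,R_n)$ has residuals

$$E_{ij}=R_i^\top\widetilde R_{ij}R_j=\exp[\mathbf r_{ij}]_\times,\qquad \mathbf r_{ij}=\theta_{ij}\mathbf w_{ij}=-\mathbf r_{ji},$$

with angles $\theta_{ij}$ and unit axes $\mathbf w_{ij}$. Here $[\cdot]_\times$ is the cross product matrix. The cost is $\phi(\mathcal R)=\sum_{(i,j)\in E}\theta_{ij}^2$, and $\phi^*$ is its global minimum. Multiplying every $R_i$ on the right by one rotation preserves the cost. Uniqueness and strictness of minima are always meant up to this gauge.

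We write $\Theta=\max\theta_{ij}$. **Every solution being tested is assumed to have $0<\Theta<\pi$.** The solutions that compete with it are unrestricted.

**Stationary Solutions.** In the coordinates $R_i\exp[\mathbf x_i]_\times$, the gradient $\mathbf g$ of $\phi$ has blocks

$$\mathbf g_i=-2\sum_{j\sim i}\mathbf r_{ij}.$$

A solution is *stationary* if $\mathbf g=0$. Equivalently, the residual vectors form a flow that is conserved at every vertex.

**Two Scores.** For edge weights $a_{ij}$, let $\mathbf L(a)$ be the weighted Laplacian and $\mathbf D(a)$ the diagonal matrix of weighted degrees. Let $\mathbf L$ be the unweighted Laplacian and $\lambda_2$ its second-smallest eigenvalue. A superscript $\hat k$ deletes row and column $k$. Functions of $\theta$ are extended to $\theta=0$ by continuity. Put

$$\mu(\theta)=\theta\cot(\theta/2),\qquad \Delta=\max_i\sum_{j\sim i}\theta_{ij},$$

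and define

$$\Lambda_k=\sup\big\{\lambda:(\mathbf L(\mu)-\lambda\mathbf D(\theta))^{\hat k}\succeq0\big\},\qquad \kappa=\frac{\lambda_2\,\mu(\Theta)}{\Delta}.$$

Since $\mathbf L(\mu)^{\hat k}\succ0$, we have $\Lambda_k>\lambda$ exactly when $(\mathbf L(\mu)-\lambda\mathbf D(\theta))^{\hat k}\succ0$. When $\mathbf D(\theta)$ is invertible, $\Lambda_k$ is the normalized eigenvalue of [1].

The Hessian of $\phi$ is at least $(\mathbf L(\mu)-\mathbf D(\theta))\otimes\mathbf I_3$ [1, Eq. (29)]. Theorems 2 and 3 of [1] deduce local convexity from $\Lambda_k>1$ and from $\kappa>n$. If the Hessian is instead restricted to the orthogonal complement of the gauge directions, as in [2], then $\kappa>1$ suffices. So a stationary solution with $\Lambda_k>1$ or $\kappa>1$ is a strict local minimum.

**A Relaxation of the Geodesic Cost.** Let $f(t)=\arccos^2t$ on $[-1,1]$, and let $f(t)=+\infty$ for $t<-1$. This function is convex, because $f'(\cos\theta)=-2\theta/\sin\theta$ and $\theta/\sin\theta$ increases with $\theta$. For $3\times p$ matrices $Y_i$ with orthonormal rows, define

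$$F(Y)=\sum_{(i,j)\in E}f\!\left(\frac{\operatorname{tr}(Y_i^\top\widetilde R_{ij}Y_j)-1}{2}\right).$$

Let $F^*$ be the infimum over all $p\ge3$ and all such $Y$. In the variables $Z_{ij}=Y_iY_j^\top$, this is a convex problem over $Z\succeq0$ with $Z_{ii}=\mathbf I_3$. On rotations $F=\phi$, so $F^*\le\phi^*$. We call $\mathcal R$ *certified* if $\phi(\mathcal R)=F^*$. A certified solution is a global minimum.

## 4 Global Optimality Theorems for Rotations Averaging

We begin with a quadratic form that bounds the cost from below everywhere. For an edge with residual $\theta\mathbf w$, let

$$q(\mathbf x,\mathbf y)=\theta\cot\theta\,\|\mathbf x-\mathbf y\|^2+\theta\tan\tfrac\theta2\,\big(\mathbf w\cdot(\mathbf x-\mathbf y)\big)^2+2\theta\,\mathbf w\cdot(\mathbf x\times\mathbf y).\tag{1}$$

For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)\in(\mathbb R^3)^n$, let $Q(\mathbf x)=\sum_{(i,j)\in E}q_{ij}(\mathbf x_i,\mathbf x_j)$.

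**Theorem 1.** *Let $Q$ be the form of a solution $\mathcal R$.*

*(a) Let $Y_i=R_iX_i$, where each $X_i$ is $3\times p$ with orthonormal rows. Let $\mathbf x^a$ collect the $a$-th columns of the $X_i$. Then*

$$F(Y)\ \ge\ \phi(\mathcal R)+\tfrac12\sum_{a=1}^pQ(\mathbf x^a).$$

*(b) Adding one vector $\mathbf c$ to every $\mathbf x_i$ changes $Q(\mathbf x)$ by $\sum_i\mathbf g_i\cdot(\mathbf c\times\mathbf x_i)$.*

*(c) $\mathcal R$ is certified if and only if $Q$ is positive semidefinite.*

The proof is in Appendix A. On vectors perpendicular to $\mathbf w$, the form $2q$ equals the edge Hessian of [1] evaluated at *twice* the residual. This explains why scores designed for local convexity carry global information.

Next we fix a camera and discard the residual axes. The matrix that results is

$$\mathbf M=\mathbf L\!\left(\frac{\theta}{\sin\theta}\right)-\mathbf D\!\left(\theta\tan\frac\theta2\right).\tag{2}$$

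**Theorem 2.** *Let $\mathcal R$ be stationary and let $k\in V$. If $\mathbf M^{\hat k}\succeq0$, then $\mathcal R$ is certified. If $\mathbf M^{\hat k}\succ0$, it is also the unique global minimum. The latter holds whenever*

$$\Lambda_k>2\tan(\Theta/2).$$

The proof is in Appendix B. In particular, the original condition $\Lambda_k>1$ implies global optimality of a stationary solution when $\tan(\Theta/2)\le\frac12$.

Fixing one camera is wasteful on large graphs. Our main theorem avoids it.

**Theorem 3.** *(a) If a solution $\mathcal R$, stationary or not, has $\kappa>\pi$, then*

$$\phi(\mathcal R)-\phi^*\ \le\ \phi(\mathcal R)-F^*\ \le\ \frac{\|\mathbf g\|^2}{4\,\big(\lambda_2-\pi\Delta/\mu(\Theta)\big)}.\tag{3}$$

*If $\mathcal R$ is also stationary, then it is certified and is the unique global minimum.*

*(b) If $\mathcal R$ is stationary and $\Theta\le\pi/4$, the last conclusion already holds when $\kappa>2\sin\Theta\,(1+\cos\Theta)$.*

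The proof is in Appendix C. The threshold in (b) is below $1$ for $\Theta\le14.7^\circ$.

## 5 How Far the Theorems Can Be Improved

There are two kinds of limits. A solution can fail to be certified by the relaxation, or it can fail to be a global minimum at all. For the first kind, our main thresholds are exact.

**Theorem 4.** *(a) For every $c<\pi$, some problem on a complete graph has a stationary solution with $\kappa>c$ that is not certified.*

*(b) For every $\Theta\in(0,\pi)$ and $\lambda<2\tan(\Theta/2)$, some problem has a stationary solution with largest residual $\Theta$ and $\Lambda_k>\lambda$ that is not certified.*

*(c) Let $a\ge0$ and $b$ be any real functions on $[0,\pi)$, and consider the test*

$$\big(\mathbf L(a(\theta))-\mathbf D(b(\theta))\big)^{\hat k}\succ0.$$

*Suppose that on all graphs, with parallel edges allowed, every stationary solution that passes is certified. Then every solution that passes has $\mathbf M^{\hat k}\succeq0$.*

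The proof is in Appendix D. Part (c) says that no other choice of edge weights in (2) certifies more solutions.

The next examples restrict every possible certificate, since a better solution really exists.

**Theorem 5.** *For each of (a)–(c), some problem has a strict local minimum that is not global and has the stated property.*

*(a) $\kappa>8/3$.*

*(b) $\Lambda_k>1$ and $\Theta<67.5^\circ+\varepsilon$, for any given $\varepsilon>0$.*

*(c) $\Lambda_k>\lambda$, for any given $\lambda$.*

*(d) On a cycle of length $n\ge3$, a stationary solution is a global minimum if and only if $\mathbf M^{\hat k}\succeq0$. This holds if and only if $\Theta\le\pi/n$. At $\Theta=\pi/n$,*

$$\Lambda_k=\sin\Theta,\qquad\kappa=2\sin\Theta\,(1+\cos\Theta).$$

The proof is in Appendix E. By (c), a threshold for $\Lambda_k$ must depend on $\Theta$, although a constant suffices for $\kappa$.

Letting $\Theta$ decrease to $\pi/n$ in (d) gives three more limits:

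- The threshold $2\tan(\Theta/2)$ cannot be multiplied by any constant below $1$, since $\sin\Theta/(2\tan(\Theta/2))\to1$ as $n\to\infty$.
- The threshold in Theorem 3(b) is attained at $\Theta=\pi/n$ for every $n\ge4$.
- The 12-cycle has $\kappa\approx1.018$ at $15^\circ$. So $\kappa>1$ accepts non-global minima with $\Theta$ just above $15^\circ$.

## 6 Consequences and Applications

**A Stopping Rule.** Inequality (3) needs only the residual angles, the gradient, and one eigenvalue of the unweighted graph. That eigenvalue can be computed before solving. At any iterate with $\kappa>\pi$, a solver can then bound its optimality gap in time linear in the number of edges. A multistage solver of the kind proposed in [1] could apply this check to each subproblem.

**Complete Graphs.** On $K_n$ we have $\lambda_2=n$ and $\Delta\le(n-1)\Theta$, so $\kappa>\cot(\Theta/2)$. The threshold in Theorem 3(b) equals $2\sin^2\Theta\cot(\Theta/2)$. Hence every stationary solution on $K_n$ with residuals at most $45^\circ$ is the unique global minimum, however large $n$ is.

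**Between Local and Global.** A solution that misses the test of Theorem 2 may still have a provable approximation ratio. Let $\mathbf M_\omega$ be the matrix (2) with every $\theta_{ij}$ replaced by $\omega\theta_{ij}$.

**Theorem 6.** *Let $\mathcal R$ be stationary and $\frac12\le\omega\le1$. If $\mathbf M_\omega^{\hat k}\succeq0$, then*

$$\phi^*\ge(2\omega-1)^2\,\phi(\mathcal R).$$

*For every such $\omega$, equality is attained by some problem on each cycle of length $n\ge3$.*

*Proof.* Form a second problem with measurements $R_i\exp(\omega[\mathbf r_{ij}]_\times)R_j^\top$ and cost $\phi'$. The solution $\mathcal R$ is stationary for it, and is globally optimal by Theorem 2. Each measurement has moved by the angle $(1-\omega)\theta_{ij}$. For any solution $\mathcal S$, the triangle inequality gives

$$\omega\sqrt{\phi(\mathcal R)}=\sqrt{\phi'(\mathcal R)}\le\sqrt{\phi'(\mathcal S)}\le\sqrt{\phi(\mathcal S)}+(1-\omega)\sqrt{\phi(\mathcal R)}.$$

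This proves the bound. For equality, take a cycle with common residual angle $\theta=\pi/(\omega n)$. Theorem 5(d) gives $\mathbf M_\omega^{\hat k}\succeq0$. The twist in its proof produces residuals of size $2\pi/n-\theta=(2\omega-1)\theta$. □

Comparing edge weights shows that $2\mathbf M_{1/2}\succeq\mathbf L(\mu)-\mathbf D(\theta)$. By continuity, $\Lambda_k>1$ therefore implies the hypothesis of Theorem 6 for some $\omega>\frac12$. In particular, on noise-free data no stationary solution of positive cost has $\Lambda_k>1$, for any $\Theta<\pi$.

## 7 Summary and Conclusions

**Future Work.** We have not found the exact constants for global optimality itself. The best constant for $\kappa$ lies in $(8/3,\pi]$. The critical angle for the test $\Lambda_k>1$ lies between $53.13^\circ$ and $67.5^\circ$. By Theorem 4, improving either guarantee requires an argument beyond our relaxation. Our tests also concern one solution at a time. We do not show that a descent method which starts at a passing solution continues to pass.

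**Conclusion.** The scores introduced in [1] to measure local convexity can prove global optimality for the geodesic cost. At stationary solutions with residuals below $\pi$, the algebraic connectivity test needs only the constant $\pi$ where it had the number of cameras. The normalized Laplacian test needs the threshold $2\tan(\Theta/2)$. Neither can be lowered for the relaxation, and explicit non-global minima bound what any other method could gain.

## Appendix A: Proof of Theorem 1

Fix an edge with residual $E=\cos\theta\,\mathbf I+(1-\cos\theta)\mathbf w\mathbf w^\top+\sin\theta\,[\mathbf w]_\times$. Since $\mathbf x^\top[\mathbf w]_\times\mathbf y=-\mathbf w\cdot(\mathbf x\times\mathbf y)$, definition (1) can be rewritten as

$$q(\mathbf x,\mathbf y)=\frac{\theta}{\sin\theta}\big(\mathbf x^\top E\mathbf x+\mathbf y^\top E\mathbf y-2\,\mathbf x^\top E\mathbf y\big).\tag{4}$$

**(a)** The edge contributes $f(t)$ to $F(Y)$, where $t=(\operatorname{tr}(X_i^\top EX_j)-1)/2$. Orthonormality of the rows gives $\operatorname{tr}(X_i^\top EX_i)=\operatorname{tr}E=1+2\cos\theta$, and likewise for $j$. Summing (4) over columns,

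$$\tfrac12\sum_aq(\mathbf x_i^a,\mathbf x_j^a)=\frac{2\theta}{\sin\theta}(\cos\theta-t)=f'(\cos\theta)(t-\cos\theta)\le f(t)-\theta^2.$$

The last step uses convexity of $f$. Now sum over edges.

**(b)** Only the last term of (1) changes. It changes by $2\mathbf r_{ij}\cdot(\mathbf c\times(\mathbf x_j-\mathbf x_i))$. Collecting the terms at each vertex gives the claim.

**(c)** If $Q\succeq0$, then (a) shows that $\mathcal R$ is certified. Conversely, suppose $Q(\mathbf x)<0$. For small $\varepsilon>0$, the $3\times4$ matrices

$$X_i=\big[\,(\mathbf I-\varepsilon\mathbf x_i\mathbf x_i^\top)^{1/2}\ \big|\ \sqrt\varepsilon\,\mathbf x_i\,\big]$$

have orthonormal rows, and

$$\operatorname{tr}(X_i^\top EX_j)=\operatorname{tr}E-\tfrac\varepsilon2\big(\mathbf x_i^\top E\mathbf x_i+\mathbf x_j^\top E\mathbf x_j-2\,\mathbf x_i^\top E\mathbf x_j\big)+O(\varepsilon^2).$$

The function $f$ is differentiable on $(-1,1]$, one-sidedly at $1$. So $Y_i=R_iX_i$ gives $F(Y)=\phi(\mathcal R)+\frac\varepsilon2Q(\mathbf x)+o(\varepsilon)$. This is less than $\phi(\mathcal R)$ for small $\varepsilon$. □

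## Appendix B: Proof of Theorem 2

Let $\mathbf x$ and $\mathbf y$ have lengths $h$ and $h'$, and let $\alpha$ be the angle between them. Drop the middle term of (1), and bound the last term by $-2\theta hh'\sin\alpha$. This gives

$$\begin{aligned}q(\mathbf x,\mathbf y)&\ge\theta\cot\theta\,(h^2+h'^2)-\frac{2\theta}{\sin\theta}\,hh'\cos(\alpha-\theta)\\&\ge\frac{\theta}{\sin\theta}(h-h')^2-\theta\tan\tfrac\theta2\,(h^2+h'^2).\end{aligned}\tag{5}$$

Therefore $Q(\mathbf x)\ge\mathbf h^\top\mathbf M\mathbf h$, where $h_i=\|\mathbf x_i\|$.

At a stationary solution, Theorem 1(b) lets us subtract $\mathbf x_k$ from every $\mathbf x_i$ without changing $Q$. Then $h_k=0$. So $\mathbf M^{\hat k}\succeq0$ implies $Q\succeq0$, and $\mathcal R$ is certified.

If $\mathbf M^{\hat k}\succ0$, then $Q(\mathbf x)=0$ only when all $\mathbf x_i$ agree. By Theorem 1(a), any global minimum $(R_iX_i)$ then has all $X_i$ equal. This is uniqueness up to gauge.

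Finally, $\theta/\sin\theta\ge1\ge\mu(\theta)/2$, so

$$2\mathbf M\succeq\mathbf L(\mu)-2\tan(\Theta/2)\,\mathbf D(\theta).$$

After deleting $k$, the right side is positive definite when $\Lambda_k>2\tan(\Theta/2)$. □

## Appendix C: Proof of Theorem 3

On $|x|<\pi$, the function $1-x\cot x$ is a power series in $x^2$ with positive coefficients and no constant term. Hence $x\cot x$ is concave and decreasing on $[0,\pi)$. Also $(1-x\cot x)/x^2$ is increasing there, which gives

$$x\cot x\ge1-(2x/\pi)^2\qquad(0\le x\le\pi/2).\tag{6}$$

**A Bound for Each Edge.** For every $\beta\in(0,\pi)$,

$$2\|\mathbf x\times\mathbf y\|\le\cot\beta\,\|\mathbf x-\mathbf y\|^2+\tan\tfrac\beta2\,\big(\|\mathbf x\|^2+\|\mathbf y\|^2\big).$$

Indeed, in the notation of Appendix B, the difference of the two sides times $\sin\beta$ equals $h^2+h'^2-2hh'\cos(\alpha-\beta)\ge0$. Substituting into (1) and summing,

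$$Q\succeq\Big(\mathbf L\big(\theta\cot\theta-\theta\cot\beta\big)-\tan\tfrac\beta2\,\mathbf D(\theta)\Big)\otimes\mathbf I_3.\tag{7}$$

**The Constant $\pi$.** Choose $\beta$ with $\cot\beta=\cot\Theta-1/\Theta$. The weight $\theta\cot\theta-\theta\cot\beta$ is concave in $\theta$. It equals $1$ at both $0$ and $\Theta$, so it is at least $1$ on every edge.

Put $B=\tan(\beta/2)$ and $T=\tan(\Theta/2)$. We claim that

$$B\le\pi/\mu(\Theta)=\pi T/\Theta.$$

We have $B-1/B=-2\cot\beta=2/\Theta+T-1/T$, and $z-1/z$ increases for $z>0$. So the claim is equivalent to

$$\frac2\Theta+T-\frac1T\le\frac{\pi T}{\Theta}-\frac{\Theta}{\pi T}.$$

Multiply by $\Theta$ and set $s=1-\Theta/\pi$. The inequality becomes

$$(\pi-\Theta)\,T+s\,\mu(\Theta)\ge2.\tag{8}$$

By (6) at $x=(\pi-\Theta)/2$, the first term is at least $2(1-s^2)$. By (6) at $x=\Theta/2$, we have $\mu(\Theta)\ge2(1-(1-s)^2)\ge2s$. Together these prove (8).

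Let $\gamma=\lambda_2-\pi\Delta/\mu(\Theta)$, which is positive when $\kappa>\pi$. From (7) we now obtain

$$Q(\mathbf x)\ge\gamma\|\mathbf x\|^2\quad\text{whenever }\textstyle\sum_i\mathbf x_i=0.\tag{9}$$

**(a)** Take any feasible $Y_i=R_iX_i$. Let $C$ be the mean of the $X_i$, and let $N^2=\sum_i\|X_i-C\|_F^2$. Theorem 1(a), Theorem 1(b) and (9) give

$$2\big(F(Y)-\phi(\mathcal R)\big)\ge\gamma N^2+\sum_i\big\langle[\mathbf g_i]_\times C,\ X_i-C\big\rangle.$$

The operator norm of $C$ is at most $1$, and $\|[\mathbf g_i]_\times\|_F=\sqrt2\,\|\mathbf g_i\|$. So the right side is at least

$$\gamma N^2-\sqrt2\,\|\mathbf g\|N\ge-\frac{\|\mathbf g\|^2}{2\gamma}.$$

This proves (3). If $\mathbf g=0$, any minimizer has $N=0$, which gives uniqueness.

**(b)** Choose $\beta=2\Theta\le\pi/2$ in (7). The Laplacian weight now decreases in $\theta$, so it is at least $\Theta(\cot\Theta-\cot2\Theta)=\Theta/\sin2\Theta$. Thus (9) holds with

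$$\gamma=\lambda_2\,\Theta/\sin2\Theta-\Delta\tan\Theta.$$

This is positive exactly when $\kappa>2\sin^2\Theta\cot(\Theta/2)=2\sin\Theta\,(1+\cos\Theta)$. The argument for (a) then applies. □

## Appendix D: Proof of Theorem 4

**Building Examples.** Any residual vectors of length below $\pi$ can be realized by taking $R_i=\mathbf I$ and $\widetilde R_{ij}=\exp[\mathbf r_{ij}]_\times$. All our examples use the axis $\mathbf e_3$. We say that an oriented edge $i\to j$ *carries* $\rho$ if $\mathbf r_{ij}=\rho\,\mathbf e_3$. The solution is stationary when these numbers form a conserved flow.

A *brace of strength* $N/\ell$ between $i$ and $j$ consists of $N$ new, internally disjoint paths, each with $\ell\ge2$ edges that carry $0$. Its contribution to $\mathbf h^\top(\mathbf L(\mu)-\lambda\mathbf D(\theta))\mathbf h$ is strictly convex in the interior values. The minimum is $2(N/\ell)(h_i-h_j)^2$, attained by linear interpolation.

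Write $\mathbf u(\psi)=(\cos\psi,\sin\psi,0)$. Suppose an edge carries $\mp\theta$, with $\mathbf x=h\,\mathbf u(\psi)$ and $\mathbf y=h'\mathbf u(\psi\pm\alpha)$. Then $q(\mathbf x,\mathbf y)$ equals the right side of the first line of (5). As $\alpha\to\theta$, this tends to the second line.

By Theorem 1(c), it suffices in each part to find $\mathbf x$ with $Q(\mathbf x)<0$.

**(a)** Take $K_n$ with $n\ge4$ even. Let the oriented cycle $1\to2\to\dots\to n\to1$ carry $\theta$, and let all other edges carry $0$. Choose $\theta\in(0,\pi)$ with

$$4(1-\theta\cot\theta)=n+1.$$

For $\mathbf x_i=(-1)^i\mathbf e_1$, we get

$$Q(\mathbf x)=n^2-4n(1-\theta\cot\theta)=-n<0.$$

Here $\lambda_2=n$ and $\Delta=2\theta$, so $\kappa=\frac12(3-4\theta\cot\theta)\cot(\theta/2)$. As $n\to\infty$, we have $\theta\to\pi$ and $-\cot\theta\cot(\theta/2)\to\frac12$. Hence $\kappa\to\pi$.

**(b)** Choose a positive rational $b$ with $\lambda\Theta<b<2\Theta\tan(\Theta/2)$. Take an oriented cycle on $\mathbb Z_m$ whose edges carry $-\Theta$. Join each of its vertices to a new vertex $k$ by a brace of strength $b$.

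Each cycle vertex contributes at least $2bh_i^2$ to the form of $\mathbf L(\mu)$ through its brace, and exactly $2\Theta h_i^2$ to that of $\mathbf D(\theta)$. So $\Lambda_k\ge b/\Theta>\lambda$.

Let $\alpha$ be a multiple of $2\pi/m$ nearest to $\Theta$. Put $\mathbf x_t=\mathbf u(\alpha t)$ on the cycle and $\mathbf x_k=0$, and interpolate linearly along the braces. As $m\to\infty$,

$$Q(\mathbf x)/m\to b-2\Theta\tan(\Theta/2)<0.$$

**(c)** Suppose a solution on $G$ passes the test but $\mathbf M^{\hat k}\not\succeq0$. The off-diagonal entries of $\mathbf M$ are nonpositive. So there is a nonnegative $\mathbf h$ with $h_k=0$ and $\mathbf h^\top\mathbf M\mathbf h<0$.

We construct a graph $G'$ with vertices $(i,t)\in V\times\mathbb Z_m$, where all $(k,t)$ are merged into one vertex $k$. Orient the edges of $G$. For each edge $e=(i,j)$, choose an integer $s_e$ with $2\pi s_e/m$ nearest to $\theta_e$. For every $t$ and both signs, add an edge

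$$(i,t)\to(j,t\pm s_e)\quad\text{carrying }\mp\theta_e.$$

The graph $G'$ is connected. The two signs cancel at every vertex, so the new solution is stationary.

Let $\mathbf K$ and $\mathbf K'$ be the test matrices of $G$ and $G'$, with $k$ deleted. On vectors independent of $t$, the matrix $\mathbf K'$ acts as $2\mathbf K$. Since $a\ge0$, the smallest eigenvalue of $\mathbf K'$ has a nonnegative eigenvector. Averaging it over shifts of $t$ gives a nonzero eigenvector independent of $t$. Thus $\lambda_{\min}(\mathbf K')=2\lambda_{\min}(\mathbf K)>0$, and the new solution passes the test.

However, $\mathbf x_{(i,t)}=h_i\,\mathbf u(2\pi t/m)$ gives

$$Q(\mathbf x)/(2m)\to\mathbf h^\top\mathbf M\mathbf h<0\qquad(m\to\infty).$$

For large $m$ the new solution is not certified. This contradicts the hypothesis. □

## Appendix E: Proof of Theorem 5

We keep the conventions of Appendix D. A *twist* replaces $R_i=\mathbf I$ by $\exp(\psi_i[\mathbf e_3]_\times)$. An edge $i\to j$ that carried $\rho$ then carries $\rho+\psi_j-\psi_i$ modulo $2\pi$. In (a)–(c) we exhibit a twist that lowers the cost. Strict local minimality follows from Section 3, taking $\lambda\ge1$ in (c).

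**(a)** Let $s\ge2$ and $N=s^2-1$. The vertices are the pairs $(j,a)$ with $j\in\mathbb Z_{6s}$ and $1\le a\le N$. Join every vertex of layer $j$ to every vertex of layer $j+1$ by an edge carrying $0$. Add edges $(j,a)\to(j+2s,a)$ carrying $\theta=5\pi/12$. These added edges form oriented triangles, so the solution is stationary and $\Delta=2\theta$.

Twist layer $j$ by $-\pi j/(3s)$. The triangle edges now carry $-\pi/4$. The change in cost per vertex is

$$N\Big(\frac{\pi}{3s}\Big)^2+\Big(\frac\pi4\Big)^2-\Big(\frac{5\pi}{12}\Big)^2=-\frac{\pi^2}{9s^2}<0.$$

It remains to find $\lambda_2$. The vectors that are constant on layers form an invariant subspace of $\mathbf L$. On its orthogonal complement, $\mathbf L\succeq2N\mathbf I$. Within the subspace, the eigenvalues are

$$4N\sin^2\frac{\pi l}{6s}+4\sin^2\frac{\pi l}{3},\qquad l\in\mathbb Z_{6s}.$$

As $s\to\infty$, those with $l=\pm1$ tend to $3+\pi^2/9$. Those with $l\ne0,\pm1$ are at least $4N\sin^2(\pi/(3s))$, which tends to $4\pi^2/9>3+\pi^2/9$. Therefore

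$$\kappa\to\frac12\Big(3+\frac{\pi^2}{9}\Big)\cot\frac{5\pi}{24}=2.669\ldots>\frac83.$$

**(b)** Take vertices $p_1=k$, $p_2$, $p_3$, $u$, $z$ and $v$. The edges $u\to z$ and $z\to v$ carry $\theta$. The six edges $p_a\to u$ and $v\to p_a$ carry $\theta/3$. Brace $p_2$ and $p_3$ to $k$. The flow is conserved.

Twist $u$, $z$ and $v$ by $-\pi/4$, $-\pi$ and $-7\pi/4$, and leave all other vertices fixed. Every nonzero residual is multiplied by $1-3\pi/(4\theta)$. So the cost drops whenever $\theta>3\pi/8=67.5^\circ$.

A quadratic form that is positive definite on $\{h_{p_2}=h_{p_3}=0\}$ becomes positive definite everywhere after adding a large multiple of $h_{p_2}^2+h_{p_3}^2$. With strong enough braces, it therefore suffices to check the block of $\mathbf L(\mu)-\mathbf D(\theta)$ on $(u,z,v)$. That block is

$$\theta\begin{bmatrix}A&-c&0\\-c&2c-2&-c\\0&-c&A\end{bmatrix},\qquad c=\cot\frac\theta2,\quad A=\cot\frac\theta6+c-2.$$

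It is positive definite when $A>0$ and $A(c-1)>c^2$. At $\theta=3\pi/8$, we have $\cot(\theta/6)>5.027$ and $1.4966<c<1.4967$. Hence

$$A(c-1)>2.246>2.241>c^2.$$

By continuity, the block remains positive definite for $\theta$ slightly above $3\pi/8$.

**(c)** Take vertices $k,u,p_1,\dots,p_m$, and choose $\theta$ with $\pi m/(m+1)<\theta<\pi$. The edge $k\to u$ carries $\theta$. The edges $u\to p_a$ and $p_a\to k$ carry $\theta/m$. Brace every $p_a$ to $k$.

Twist only $u$, by $-2\pi m/(m+1)$. Each residual at $u$ is multiplied by $1-2\pi m/((m+1)\theta)$, which has absolute value below $1$. So the cost drops.

As in (b), with strong enough braces we need only check the diagonal entry of $\mathbf L(\mu)-\lambda\mathbf D(\theta)$ at $u$. This entry is

$$\theta\Big(\cot\frac\theta2+\cot\frac{\theta}{2m}-2\lambda\Big),$$

which is positive for large $m$.

**(d)** On an oriented cycle, stationarity forces all residual vectors to be equal. Let $\theta=\Theta$ be their common length. Then

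$$\mathbf M^{\hat k}=\frac{\theta}{\sin\theta}\big(2\cos\theta\,\mathbf I-\mathbf P\big),$$

where $\mathbf P$ is the adjacency matrix of a path on $n-1$ vertices. The largest eigenvalue of $\mathbf P$ is $2\cos(\pi/n)$. So $\mathbf M^{\hat k}\succeq0$ exactly when $\theta\le\pi/n$, and Theorem 2 then gives global optimality.

If $\theta>\pi/n$, twist vertex $j$ by $-2\pi j/n$ about the common axis. Every residual becomes $|\theta-2\pi/n|<\theta$, so the solution is not global.

Finally, the spectra of the path and the cycle give

$$\Lambda_k=2\sin^2\frac{\pi}{2n}\,\cot\frac\theta2,\qquad\kappa=2\sin^2\frac\pi n\,\cot\frac\theta2.$$

At $\theta=\pi/n$ these are the stated values. □

## References

1. Wilson, K., Bindel, D., Snavely, N.: When is rotations averaging hard? In: ECCV, pp. 255–270 (2016)
2. Wilson, K., Bindel, D.: On the distribution of minima in intrinsic-metric rotation averaging. In: CVPR, pp. 6031–6039 (2020)
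3. Govindu, V.M.: Lie-algebraic averaging for globally consistent motion estimation. In: CVPR (2004)
4. Chatterjee, A., Govindu, V.M.: Efficient and robust large-scale rotation averaging. In: ICCV (2013)
5. Hartley, R., Trumpf, J., Dai, Y., Li, H.: Rotation averaging. IJCV (2013)
6. Tron, R., Afsari, B., Vidal, R.: Intrinsic consensus on SO(3) with almost-global convergence. In: CDC (2012)
7. Carlone, L., Censi, A.: From angular manifolds to the integer lattice: guaranteed orientation estimation with application to pose graph optimization. IEEE Trans. Robot. (2014)
8. Fredriksson, J., Olsson, C.: Simultaneous multiple rotation averaging using Lagrangian duality. In: ACCV (2012)
9. Rosen, D.M., Carlone, L., Bandeira, A.S., Leonard, J.J.: SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. Int. J. Robot. Res. (2019)
10. Eriksson, A., Olsson, C., Kahl, F., Chin, T.-J.: Rotation averaging and strong duality. In: CVPR (2018)
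11. McRae, A.D., Boumal, N.: Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941 (2023)
12. Ling, S.: Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292 (2026)
13. Zhao, Z., et al.: Advances in global solvers for 3D vision. arXiv:2602.14662 (2026)
14. Lieb, E.H., Loss, M.: Analysis, 2nd edn. American Mathematical Society (2001)
15. Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. (1963)
16. Wiley, D.A., Strogatz, S.H., Girvan, M.: The size of the sync basin. Chaos (2006)
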